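\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\defn}[1]{\textup{\textbf{#1}}}
\newcommand{\F}{\mathbf{F}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\inv}{inv}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\begin{center}
{\Large Characteristics of Robust Solutions to the Sensor Location Problem}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} Morrison and Martonosi \cite{MM} showed that traffic sensors determine the flow on a two-way road network only if the unmonitored centroids have disjoint paths to the neighbors of the sensors. When the unmonitored components are trees, such paths suffice for every choice of positive turning ratios. We remove the restriction to trees, giving a necessary and sufficient condition, on any connected two-way network, for the flow to be determined for all positive turning ratios. For planar networks whose sensors lie on one face or form a connected set, we deduce that two paths per centroid suffice, provided the paths meet only at common starting points. Testing our condition is coNP-complete, even with one sensor and two centroids. However, we test it in randomized polynomial time on any unmonitored component with equally many centroids and neighbors of sensors.

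\section{Introduction}

A sensor at an intersection counts the vehicles on the roads that meet there. Conservation of flow and the proportions in which drivers turn carry this information further, so a few sensors may reveal the traffic on a whole network. The Sensor Location Problem (SLP) of Bianco, Confessore and Reverberi \cite{BCR} asks for a smallest such set of sensors. It is NP-hard \cite{BCG}, and exact and heuristic methods are given in \cite{BCCG}. Turning ratios change over time while the sensors stay in place, so one would like a placement that works whatever the current ratios are. We call the flow \emph{robustly calculable} if this is so for all positive ratios.

Morrison and Martonosi \cite{MM} proved that a system of disjoint paths, one from each unmonitored centroid, is necessary for calculability. Their main theorem states that it is also sufficient on an unmonitored component that is a tree, and they showed that sufficiency can fail when there are cycles. We know of no later characterization for general components. We give one: the flow is robustly calculable exactly when there is no \emph{cancelling pair} of vertex sets. From it we obtain a path condition that is sufficient on planar components with the neighbors of the sensors on one face, wherever the centroids lie. We also show that robust calculability is coNP-complete in general, but can be decided in randomized polynomial time on components whose system of equations is square. This last case contains both the two disjoint paths problem and the problem of deciding whether a $0$--$1$ matrix has equal permanent and determinant.

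Related rank questions have been studied for other matrices. Disjoint paths govern the generic rank of transfer matrices \cite{vdW}, and more restrictive conditions give full rank for all nonzero entries \cite{WTC}. Matrices whose entries have prescribed signs are treated in \cite{KLM,MHM}. In SLP the entries are also tied together by conservation of flow, and our characterization reflects this.

Section \ref{sec:defs} fixes the model, and Section \ref{sec:ex} recalls the theorem of \cite{MM} and its limits. Section \ref{sec:mat} sets up the linear algebra. We prove the characterization in Section \ref{sec:main}, and derive path conditions in Sections \ref{sec:planar} and \ref{sec:bal}. Section \ref{sec:test} contains the algorithm and the hardness results. Section \ref{sec:app} applies the conditions to street grids, and Section \ref{sec:conc} concludes.

\section{Definitions}\label{sec:defs}

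A road network is a connected simple graph $G$, each edge of which stands for two opposite arcs. Each arc $uv$ has a known \defn{turning ratio} $c_{uv}>0$, with $\sum_v c_{uv}=1$. If $x_u$ is the total flow leaving $u$, then the flow on $uv$ is
\[
f_{uv}=c_{uv}x_u .
\]
Some vertices are designated as \defn{centroids}. At a centroid, outflow minus inflow is an unknown real number, the \defn{balancing flow}. At every other vertex it is zero. This is the model behind the flow calculation matrix of \cite{MM}.

A nonempty set $M$ of vertices is \defn{monitored}, which reveals the flow on every arc entering or leaving a vertex of $M$. Let $A(M)$ be the set of vertices outside $M$ with a neighbor in $M$. Delete $M$ and all edges with both ends in $A(M)$. The components that remain are the \defn{unmonitored components}.

We work with one unmonitored component $H=(V,E)$ at a time. We write $A=A(M)\cap V$, and $B$ for the set of centroids in $V$. The sets $A$ and $B$ may overlap. Since $G$ is connected, $A$ is nonempty. Every edge of $G$ at a vertex of $V\setminus A$ belongs to $H$.

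\begin{definition}
For given turning ratios, the flow on $H$ is \defn{calculable} if any two flows with the same sensor readings have the same value of $x_u$ for every $u\in V$. It is \defn{robustly calculable} if it is calculable for every choice of positive turning ratios.
\end{definition}

All arc flows and balancing flows on $G$ are determined exactly when the flow on every unmonitored component is calculable.

\section{The $B$-path condition and a counterexample}\label{sec:ex}

Following \cite{MM}, a \defn{$B$-path} is a path in $H$ from a vertex of $B$ to a vertex of $A$. It may consist of a single vertex. We call a set of $|B|$ vertex-disjoint $B$-paths a \defn{linkage}.

\begin{theorem}[{\cite[Theorems 5.2 and 6.1]{MM}}]\label{thm:MM}
If the flow on $H$ is calculable, then $H$ has a linkage. If $H$ is a tree, the converse holds.
\end{theorem}

On a tree, then, the values of the turning ratios do not matter. A single cycle changes this. Let each of $m,b_1,b_2$ be adjacent to both $a_1$ and $a_2$, let $b_1,b_2$ be the centroids, and monitor $m$. Then $H$ is a $4$-cycle and has a linkage. Conservation at $a_1$ and $a_2$ reveals the two numbers
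\[
c_{b_1a_1}x_{b_1}+c_{b_2a_1}x_{b_2},\qquad c_{b_1a_2}x_{b_1}+c_{b_2a_2}x_{b_2},
\]
and there is no other information about $x_{b_1}$ and $x_{b_2}$. The flow is therefore calculable if and only if $c_{b_1a_1}\ne c_{b_2a_1}$. When these ratios agree, extra traffic from $b_1$ can hide a shortfall from $b_2$.

\section{SLP and Laplacian matrices}\label{sec:mat}

It is convenient to give the arcs arbitrary positive weights $w_{uv}$, representing the ratios $c_{uv}=w_{uv}/\sum_t w_{ut}$. Define a matrix $\F(w)$, with rows indexed by $V\setminus B$ and columns by $V\setminus A$, by
\begin{equation}\label{eq:F}
(\F(w)x)_v=\sum_{u:\,uv\in E}(w_{vu}x_v-w_{uv}x_u),
\end{equation}
where $x$ is extended by zero on $A$. This is a submatrix of the weighted Laplacian of $H$.

\begin{lemma}\label{lem:rank}
The flow on $H$ is calculable if and only if $\F(w)$ has no nonzero null vector.
\end{lemma}

\begin{proof}
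Normalizing the weights rescales the columns, so assume $w=c$. The difference of two flows with equal readings has $x=0$ on $M$. It also has $x=0$ on $A(M)$, because each such vertex sends a positive fraction of its outflow to a sensor. Conservation on $V\setminus B$ now reads $\F(c)x=0$. Conversely, a null vector, extended by zero to all of $G$, gives a flow that is conserved at every non-centroid and has all readings zero.
\end{proof}

Null vectors cause ambiguity even if we insist on positive traffic, since a small multiple of one can be added to any flow that is positive on every arc.

Call $H$ \defn{balanced} if $|A|=|B|$, so that $\F(w)$ is square. A linkage then defines a bijection from $B$ to $A$. Once $A$ and $B$ are ordered, this is a permutation, and its sign is the \defn{sign} of the linkage. An \defn{$(A,B)$-forest} is a spanning forest of $H$ in which every tree contains exactly one vertex of $A$ and exactly one of $B$. We direct its edges toward $A$. Such a forest $\Phi$ contains a unique linkage, whose sign we denote by $\sgn\Phi$. Every linkage extends to an $(A,B)$-forest, by attaching the remaining vertices one at a time.

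\begin{theorem}[All minors matrix tree theorem, \cite{Cha}]
If $H$ is balanced, then
\begin{equation}\label{eq:forest}
\det\F(w)=\pm\sum_{\Phi}\sgn\Phi\prod_{uv\in\Phi}w_{uv},
\end{equation}
where the sum is over the $(A,B)$-forests and the overall sign does not depend on $w$.
\end{theorem}

This formula also gives information about an unbalanced component with a linkage. Stop each path at its first vertex in $A$, and declare the unused vertices of $A$ to be additional centroids. We call the result a \defn{balancing} of $H$. It is balanced, and it has a linkage in which the new centroids are one-vertex paths. Its matrix consists of some of the rows of $\F(w)$, so calculability for the balancing implies calculability for $H$. We obtain the following version of a standard generic rank principle (compare \cite{vdW}).

\begin{proposition}\label{prop:generic}
If $H$ has a linkage, then the flow on $H$ is calculable for all positive turning ratios outside a set of measure zero.
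\end{proposition}

\begin{proof}
For a balancing, the sum (\ref{eq:forest}) is nonempty and its monomials are distinct, so it is a nonzero polynomial. It is homogeneous in the weights leaving each vertex, so it remains nonzero when those weights are required to sum to one.
\end{proof}

The exceptional set can contain natural choices, such as the equal ratios in Section \ref{sec:ex}. Our task is to decide when it is empty.

\section{A necessary and sufficient condition}\label{sec:main}

In the counterexample, a surplus of traffic met a shortfall at each of $a_1$ and $a_2$. The next definition describes the general form of this situation.

\begin{definition}
A \defn{cancelling pair} consists of disjoint sets $P,N\subseteq V\setminus A$, not both empty, such that
\begin{enumerate}
\item[(i)] every component of $H[P]$ and every component of $H[N]$ contains a centroid;
\item[(ii)] every vertex of $V\setminus(P\cup N\cup B)$ has a neighbor in $P$ if and only if it has a neighbor in $N$.
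\end{enumerate}
\end{definition}

Condition (ii) is the usual balancing requirement for a null vector of a sign pattern \cite{KLM}. Condition (i) is a maximum principle, and comes from conservation of flow. We show that there is no further constraint.

\begin{theorem}\label{thm:main}
Let $H$ be any unmonitored component. The flow on $H$ is robustly calculable if and only if $H$ has no cancelling pair. More precisely, $(P,N)$ is a cancelling pair if and only if, for some positive weights $w$, there is a nonzero null vector $x$ of $\F(w)$ with $P=\{u:x_u>0\}$ and $N=\{u:x_u<0\}$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:rank} it suffices to prove the second statement. Let $x$ be a nonzero null vector, with positive set $P$ and negative set $N$. At a non-centroid $v$ with $x_v=0$, equation (\ref{eq:F}) gives $\sum_u w_{uv}x_u=0$, which implies (ii). Suppose a component $Q$ of $H[P]$ contains no centroid. Adding the equations at the vertices of $Q$ gives
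\[
\sum_{v\in Q,\ u\notin Q,\ uv\in E}(w_{vu}x_v-w_{uv}x_u)=0.
\]
Every term is positive, because $x_v>0\ge x_u$. There is at least one term, because $H$ is connected and $Q$ misses $A$. This is a contradiction. The same argument applies to $N$, so (i) holds.

Conversely, let $(P,N)$ be a cancelling pair. We form a directed multigraph $D$ on $V$. For each $u\in P$ and each neighbor $v$ of $u$, include an arc from $u$ to $v$ with label $uv$. For each $u\in N$ and each neighbor $v$ of $u$, include an arc from $v$ to $u$ with label $uv$.

Each component of $H[P]$ or $H[N]$ is strongly connected in $D$. By (i), every vertex of $P\cup N$ can therefore reach a centroid in $D$ and be reached from one. Now consider a vertex outside $P\cup N\cup B$ that is incident with an arc of $D$. By (ii), it has an arc coming from $P$ and an arc going to $N$, so it has the same property. Hence every arc of $D$ lies on a directed walk that begins and ends at centroids.

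Choose one such walk for each arc. Let $w_{uv}\ge1$ be the total number of times the chosen walks use the arc labelled $uv$, and give weight $1$ to all arcs of $G$ whose tails are outside $P\cup N$. Put $x=1$ on $P$, $x=-1$ on $N$ and $x=0$ elsewhere. The right side of (\ref{eq:F}) is then the number of times the walks leave $v$ minus the number of times they enter $v$. This is zero for $v\notin B$, so $\F(w)x=0$.
\end{proof}

The theorem also locates the ambiguity: the outflow of a vertex is determined for all positive ratios exactly when that vertex lies in no cancelling pair. In Section \ref{sec:ex}, the only cancelling pairs are $(\{b_1\},\{b_2\})$ and its reverse.

The existence of a cancelling pair is expressible in monadic second-order logic. Such properties can be decided in linear time on graphs of bounded treewidth \cite{Bod,Cou}, which gives the following.

\begin{corollary}
For each fixed $t$, robust calculability can be decided in linear time on unmonitored components of treewidth at most $t$.
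\end{corollary}

\section{A sufficient condition for planar networks}\label{sec:planar}

Road networks have many cycles, but they are often planar. Let $H^+$ be obtained from $H$ by adding a vertex $z$ adjacent to every vertex of $A$. If $G$ is planar and $G[M]$ is connected, then contracting $M$ shows that $H^+$ is planar. The same holds if $G$ is drawn in the plane with all sensors on one face: place $z$ in that face, join it to $M$, and contract these new edges. Thus both a ring of sensors and scattered sensors on the city boundary are covered.

\begin{theorem}\label{thm:planar}
Suppose $H^+$ is drawn in the plane, and let $B_0$ be a set of centroids, possibly empty, lying on one face incident with $z$. Suppose there is a family of $B$-paths such that
\begin{enumerate}
\item[(a)] one path starts at each centroid in $B_0\cup A$, and two start at every other centroid;
\item[(b)] no two paths share a vertex, except for a common starting vertex.
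\end{enumerate}
Then the flow on $H$ is robustly calculable.
\end{theorem}

Given $B_0$, one maximum flow computation decides whether the family exists. The case $B_0=B$ is essentially the known nonvanishing of circular minors for networks in a disc \cite{CIM,Fom}. The new feature is that centroids may lie anywhere, at the price of a second path. The proof contracts the regions on which a null vector has constant sign, a device used for the Colin de Verdi\`ere invariant in \cite{vdH}.

\begin{proof}
Suppose $(P,N)$ is a cancelling pair. Call the components of $H[P]$ and $H[N]$ \emph{regions}. Let there be $q\ge1$ regions, of which $q_0$ meet $B_0$. Choose one centroid in each region, taking it from $B_0$ when possible. None of these centroids is in $A$, so together they start
\[
s=2q-q_0
\]
paths of the family. Extend each of these paths by one edge to $z$.

Let $R$ consist of $P\cup N$ and all neighbors of its vertices. Since $P\cup N$ misses $A$, we have $z\notin R$. Let $Z$ be the component of $H^+-R$ containing $z$. On each of the $s$ paths, mark the last vertex that belongs to $R$.

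The successor of a marked vertex lies in $Z$. The marked vertex is therefore outside $P\cup N$, and in particular it is not the start of its path. By (b), the $s$ marked vertices are distinct. None is a centroid, again by (b), because every centroid starts a path of its own. By (ii), each marked vertex has neighbors in both $P$ and $N$, as well as in $Z$.

Place a new vertex $y$ in the specified face, and join it to $z$ and to the $q_0$ chosen centroids in $B_0$. Then contract $Z$ and each region to a single vertex. The resulting planar graph has a simple bipartite subgraph with $y$ and the marked vertices on one side and the $q+1$ contracted vertices on the other. This subgraph has $s+q+2\ge3$ vertices and at least $3s+q_0+1$ edges. Euler's formula gives
\[
3s+q_0+1\le 2(s+q+2)-4,
\]
that is, $s\le 2q-q_0-1$. This is a contradiction, and Theorem \ref{thm:main} completes the proof.
\end{proof}

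The second path cannot in general be waived, even for one centroid. In Section \ref{sec:ex} the graph $H^+$ is planar, we may take $B_0=\{b_1\}$, and only $b_2$ lacks a required path.

Nor can the planarity of $H^+$ be traded for more paths. Join two centroids $b_1,b_2$ to each of $a_1,\dots,a_{2t}$, and attach a monitored leaf to every $a_i$. Then $G$ is planar, and each centroid has $t$ paths satisfying (b). Nevertheless $(\{b_1\},\{b_2\})$ is a cancelling pair.

\section{A path condition for balanced components}\label{sec:bal}

On a balanced component, robust calculability can be expressed entirely through linkages. This is a short consequence of (\ref{eq:forest}), and it is the basis of our algorithm.

\begin{theorem}\label{thm:sign}
Let $H$ be balanced. The flow on $H$ is robustly calculable if and only if $H$ has a linkage and all its linkages have the same sign.
\end{theorem}

\begin{proof}
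If there is no linkage, the determinant (\ref{eq:forest}) is zero. If linkages exist and have the same sign, it is a nonempty sum of terms of one sign.

Suppose both signs occur, and extend two linkages of opposite signs to forests $\Phi$ and $\Phi'$. Give weight $1$ to the arcs of $\Phi$ and weight $\eta>0$ to all other arcs. All $(A,B)$-forests have the same number of arcs, so every term except that of $\Phi$ tends to zero with $\eta$. Doing the same for $\Phi'$, we find two positive weight vectors at which the determinant has opposite signs. It vanishes somewhere on the segment between them.
\end{proof}

The tree case of Theorem \ref{thm:MM} follows, with triangles now permitted.

\begin{corollary}
Suppose $H$, balanced or not, has no cycle of length four or more. Then the flow on $H$ is robustly calculable if and only if $H$ has a linkage.
\end{corollary}

\begin{proof}
Necessity is in Theorem \ref{thm:MM}. For sufficiency, pass to a balancing and consider two linkages, each sending one unit along each of its paths. Their difference is a circulation, so it restricts to a circulation on each block of $H$. A block has at most three vertices, so the edges that a linkage uses in it, if any, form a single directed path. The ends of that path are determined by the net outflows within the block. The two linkages therefore use the same blocks, with the same entry and exit vertices. Following these from each centroid shows that they define the same bijection. Theorem \ref{thm:sign} applies.
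\end{proof}

\section{Testing the conditions}\label{sec:test}

Matoya and Oki \cite{MO} use the property that all linkages have the same sign as a hypothesis for counting shortest linkages. Two special cases of recognizing it are classical. When $|B|=2$, it amounts to the two disjoint paths problem \cite{Sey}. When $H$ is bipartite with sides $A$ and $B$, it asks whether all perfect matchings have the same sign. That question is equivalent to the even directed cycle problem \cite{VY}, which was solved in \cite{McC,RST}. We know of no earlier polynomial-time test for arbitrary undirected graphs with $|B|$ unbounded.

\begin{theorem}\label{thm:alg}
There is a randomized algorithm that, given a balanced component $H=(V,E)$, always accepts if the flow is robustly calculable, and otherwise rejects with probability at least $1/2$. It uses one maximum flow computation and $O(|V|^3+|E|^2)$ operations in a field with $O(|V|)$ elements.
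\end{theorem}

The proof combines two earlier ideas. Odd permutations can be enumerated efficiently in characteristic two \cite{BHK,Chen}, and unwanted cycles in an undirected graph cancel against their reversals \cite{BH}. A related randomized test for the signs of perfect matchings appears in \cite{PS}.

We first construct a polynomial that detects odd linkages. A vertex of $A\cap B$ is a one-vertex path in every linkage, so we delete all such vertices. This does not affect whether two linkages have the same sign. Write $B=\{b_1,\dots,b_k\}$ and $A=\{a_1,\dots,a_k\}$ for what remains of these sets, and number the other vertices as $U=\{k+1,\dots,n\}$.

Define an $n\times n$ matrix $Y$ over $\mathbb{F}_2[y_e:e\in E]$. For $i\le k$, row $i$ represents $b_i$ and column $i$ represents $a_i$. For $i\in U$, both represent the vertex $i$. Put $Y_{ij}=y_e$ if an edge $e$ joins the vertices of row $i$ and column $j$. Put $Y_{ii}=1$ for $i\in U$, and let all other entries be zero.

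For a permutation $\sigma$ of $\{1,\dots,n\}$, let $\inv\sigma$ be its number of inversions. Let $n_1(\sigma)$, $n_2(\sigma)$ and $n_3(\sigma)$ count its cycles contained in $U$ of length one, two, and at least three. Set
\[
Y_\sigma=\prod_i Y_{i\sigma(i)},\qquad
p(\sigma)=\inv\sigma+|U|+n_1(\sigma)+n_2(\sigma),\qquad
g=\sum_\sigma p(\sigma)Y_\sigma .
\]
In characteristic two we also have $\det Y=\sum_\sigma Y_\sigma$.

\begin{lemma}\label{lem:poly}
The polynomial $\det Y$ is nonzero if and only if there is a linkage. The polynomial $g$ is nonzero if and only if there is a linkage of sign $-1$.
\end{lemma}

\begin{proof}
Suppose $Y_\sigma\neq0$. Start from $i\le k$ and follow $\sigma$ until it next reaches an index $\pi(i)\le k$. This traces a path from $b_i$ to $a_{\pi(i)}$, and the $k$ paths form a linkage $L$ with permutation $\pi$. The vertices of $U$ outside $L$ are covered by fixed points, edges traversed in both directions, and directed cycles of length at least three. Conversely, a linkage together with such a cover determines $\sigma$.

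The number of cycles of $\sigma$ exceeds that of $\pi$ by $n_1+n_2+n_3$. The parity of a permutation is that of its number of points minus its number of cycles. Hence
\begin{equation}\label{eq:parity}
p(\sigma)\equiv\inv\pi+n_3(\sigma)\pmod 2.
\end{equation}

If $n_3(\sigma)>0$, take the least vertex on any cycle counted by $n_3$, and reverse the cycle through it. This operation is an involution without fixed points. It preserves $Y_\sigma$, because $Y$ is symmetric on $U$, and it preserves $p(\sigma)$ modulo $2$ by (\ref{eq:parity}). All terms with $n_3>0$ therefore cancel, both in $g$ and in $\det Y$.

The remaining permutations correspond to pairs consisting of a linkage $L$ and a matching $K$, possibly empty, on vertices outside $L$. Such a pair has the monomial
\[
\prod_{e\in L}y_e\prod_{e\in K}y_e^2 ,
\]
from which $L$ and $K$ can be read off. No further cancellation occurs. The monomial has coefficient $1$ in $\det Y$, and by (\ref{eq:parity}) it has coefficient $\inv\pi \bmod 2$ in $g$.
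\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Find a linkage by maximum flow, and reject if there is none. Delete $A\cap B$, and accept if $k=0$. Otherwise number the terminals so that the linkage found joins $b_i$ to $a_i$. By Theorem \ref{thm:sign} and Lemma \ref{lem:poly}, $\det Y$ is a nonzero polynomial, and the flow is robustly calculable exactly when $g$ is the zero polynomial.

Choose the $y_e$ independently and uniformly from a field of characteristic two with between $4n$ and $8n$ elements. Reject if both $\det Y$ and $g$ are nonzero at this point, and accept otherwise. If $g$ is the zero polynomial, we always accept. If not, $g\det Y$ is a nonzero polynomial of degree at most $2n$. By the Schwartz--Zippel lemma it vanishes with probability at most $1/2$.

It remains to evaluate $g$ when $Y$ is invertible. Let $X=Y^{-1}$. Jacobi's formula for complementary minors gives, for $i\ne i'$ and $j\ne j'$,
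\begin{align*}
\sum_{\sigma(i)=j}Y_\sigma&=(\det Y)\,Y_{ij}X_{ji},\\
\sum_{\sigma(i)=j,\ \sigma(i')=j'}Y_\sigma&=(\det Y)\,Y_{ij}Y_{i'j'}\,(X_{ji}X_{j'i'}+X_{ji'}X_{j'i}).
\end{align*}
The contribution of $\inv\sigma$ to $g$ is the sum of the second expression over $i<i'$ and $j>j'$. That of $n_2$ is its sum over $i<i'$ in $U$, with $j=i'$ and $j'=i$. That of $n_1$ is the sum of the first expression over $i=j\in U$. The remaining contribution is $|U|\det Y$. Since $H$ is connected, $Y$ has $O(|E|)$ nonzero entries. After one matrix inversion we therefore need only $O(|E|^2)$ operations.
\end{proof}

Without balance the problem is hard. Recognizing rectangular sign patterns that force full rank is already coNP-complete \cite{KLM}. In SLP the difficulty persists with very few centroids.

\begin{theorem}\label{thm:hard}
Deciding robust calculability is coNP-complete, even for
\begin{enumerate}
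\item[(a)] networks with one monitored vertex and two centroids;
\item[(b)] planar networks with three centroids.
\end{enumerate}
\end{theorem}

\begin{proof}
A cancelling pair can be checked in polynomial time, so the problem is in coNP by Theorem \ref{thm:main}.

(a) Take an instance of 3-SAT. Create centroids $b^+$ and $b^-$, and for every variable create two literal vertices, each adjacent to both centroids. Add a vertex $a_0$ adjacent to $b^+$ and $b^-$. For each variable $i$, add a vertex $a_i$ adjacent to its two literals. For each clause $C$, add a vertex $a_C$ adjacent to $b^-$ and to the literals of $C$. Finally, join one monitored vertex to all of the vertices $a_0,a_i,a_C$, which then form $A$.

Given a satisfying assignment, let $P$ consist of $b^+$ and the true literals, and let $N$ consist of $b^-$ and the false literals. Both sets are connected, and every vertex of $A$ has a neighbor in each. So $(P,N)$ is a cancelling pair.

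Conversely, let $(P,N)$ be a cancelling pair. By (i), some centroid lies in $P\cup N$. By (ii) at $a_0$, one centroid lies in each set, and we may assume $b^-\in N$. By (ii) at $a_C$, every clause has a literal in $P$. By (ii) at $a_i$, the set $P$ contains no two complementary literals. Hence the formula is satisfiable.

(b) It is NP-complete to decide whether a $3$-connected cubic plane graph $\Gamma$ has a Hamiltonian cycle \cite{GJT}. Start with the plane dual of $\Gamma$, whose vertices are the faces of $\Gamma$. For each vertex $v$ of $\Gamma$, add a vertex $a_v$ adjacent to the three faces at $v$, and attach a monitored leaf to $a_v$. This network is planar. Its centroids are the three faces at one fixed vertex.

Given a Hamiltonian cycle, let $P$ be the set of faces inside it and $N$ the set of faces outside. Each set is connected in the dual, and every vertex of $\Gamma$ meets faces of both sets. So $(P,N)$ is a cancelling pair.

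Conversely, let $(P,N)$ be a cancelling pair. Both sets consist of faces. The centroids are pairwise adjacent, so by (i) each set has at most one component. By (ii), the three faces at any vertex include members of both sets or of neither.

Suppose some face is outside $P\cup N$. Since the dual is connected, some such face $\phi$ is adjacent to a face in $P\cup N$. Consecutive neighbors of $\phi$ meet $\phi$ at a common vertex, so its neighbors alternate between $P$ and $N$ all the way around. They are distinct, and their number is even and hence at least four. A path in $P$ from the first to the third forms, with $\phi$, a cycle in the dual separating the second from the fourth. This contradicts the connectedness of $N$.

Thus $P$ and $N$ partition the faces. At each vertex of $\Gamma$, exactly two edges separate a face of $P$ from a face of $N$. These edges form $t$ disjoint cycles covering all vertices. The cycles divide the plane into $t+1$ parts, each corresponding to a component of $H[P]$ or $H[N]$. Hence $t=1$, and $\Gamma$ is Hamiltonian.
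\end{proof}

On trees, a linkage is an easily checked certificate of robust calculability. Theorem \ref{thm:hard} shows that, unless $\mathrm{NP}=\mathrm{coNP}$, no polynomial-time checkable certificate can play this role on all networks.

\section{Applications to sensor placement on grids}\label{sec:app}

Consider a street grid with $3r$ rows and $\ell\ge6$ columns, and write $(i,j)$ for the intersection in row $i$ and column $j$. Suppose each row contains at most one centroid, in any position.

A planner might first monitor the $r$ intersections $(2,1),(5,1),\dots,(3r-1,1)$ on the western edge. Every unmonitored centroid has a $B$-path running west along its row. The unmonitored subgraph has cycles, so Theorem \ref{thm:MM} gives no guarantee. Proposition \ref{prop:generic} shows that this placement works for almost all turning ratios.

It need not work for all of them. Take $r=1$ and $\ell=8$, with centroids $(1,3)$, $(2,5)$ and $(3,6)$. The component is balanced, with $A=\{(1,1),(2,2),(3,1)\}$. In the horizontal linkage, replace the last two paths by
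\begin{gather*}
(2,5),(3,5),(3,4),(3,3),(3,2),(3,1),\\
(3,6),(2,6),(1,6),(1,5),(1,4),(2,4),(2,3),(2,2).
\end{gather*}
The result is a linkage of the opposite sign. By Theorem \ref{thm:sign}, some positive ratios make the flow incalculable.

Now return to general $r$ and $\ell$, and also monitor $(2,\ell),(5,\ell),\dots,(3r-1,\ell)$ on the eastern edge. All sensors lie on the outer face. Every centroid outside $M\cup A(M)$ has one $B$-path running west and another running east, and paths in different rows are disjoint. Theorem \ref{thm:planar} applies with $B_0=\varnothing$. These $2r$ sensors therefore determine the entire flow for all positive turning ratios, however wide the grid is and wherever the centroids, up to $3r$ of them, lie in their rows.

\section{Conclusions}\label{sec:conc}

On any connected two-way network, cancelling pairs are the only obstruction to calculating the flow for all positive turning ratios. They are excluded by two suitably disjoint $B$-paths per centroid when the network is planar and the sensors are connected or lie on one face. They can be detected in randomized polynomial time on balanced components, while detecting them in general is NP-complete. We have not obtained a deterministic polynomial-time algorithm for all balanced components, and we have not determined the complexity of the case in which $H^+$ is planar and $H$ is unbalanced.

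\end{document}
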